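# Coordinatewise Inference via Lipschitz Sparsity-Yielding Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex regularizers can estimate a sparse parameter from fewer samples than the $\ell_1$-norm. For Lipschitz sparsity-yielding (LSY) regularizers, Pan and Zhang (2013) bounded the $\ell_2$ error of a global solution by a multiple of $\sqrt s$ times the regularization and noise levels, where $s$ is the sparsity. We prove that, for Gaussian designs, every coordinate obeys such a bound without the factor $\sqrt s$. The result covers all global solutions, however non-convex the regularizer is. It needs neither exact sparsity nor a lower bound on the non-zero components, and the noise may be any vector independent of the design. For SCAD, MCP and the Geman penalty, it holds with $\beta s\log n$ samples in dimension $n$ for every fixed $\beta>0$, including sampling sizes at which the Lasso fails. For sub-Gaussian designs with Gaussian noise, the constant in the bound tends to one as $\beta$ grows. We also show that a fixed bound on the sparse eigenvalue ratio cannot give these conclusions.

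## 1 INTRODUCTION

In high-dimensional regression, a parameter of dimension $n$ is estimated from $m\le n$ samples, under the prior knowledge that only about $s$ of its components are large. The individual components are often the objects of interest. A Euclidean error bound says little about them, because it allows the error of all $s$ components to sit in one coordinate.

Sparsity is commonly imposed by a concave regularizer, e.g., the $\ell_1$-norm, SCAD (Fan and Li, 2001), MCP (Zhang, 2010), the Log-Sum Penalty (LSP) (Candès *et al.*, 2008) or the Geman Penalty (GP) (Geman and Yang, 1995). Pan and Zhang (2013) grouped these into the LSY family. Their main theorem is an $\ell_2$ bound for global solutions under a sparse eigenvalue condition. Related bounds under other conditions are due to Zhang and Zhang (2012), Pan and Zhang (2015), Loh and Wainwright (2015) and Feng and Zhang (2019).

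Less is known in the $\ell_\infty$-norm. Deterministic results use mutual coherence (Lounici, 2008), which costs order $s^2$ samples, or an $\ell_\infty$ invertibility factor (Zhang and Zhang, 2012). Loh and Wainwright (2017) treat non-convex regularizers whose concavity is dominated by the restricted curvature of the loss, under an additional incoherence or minimum signal condition. For Gaussian designs, optimal-order $\ell_\infty$ bounds are known for the Lasso (Wainwright, 2009; Javanmard and Montanari, 2018; Bellec and Zhang, 2022). These are the closest results to ours. They rely on convexity and need a sampling size above the $\ell_1$ phase transition. Other procedures, such as a correction on a fresh sample or the algorithm of Chen *et al.* (2026), also give $\ell_\infty$ bounds, but say nothing about the regularized estimator itself.

A global solution of a non-convex problem can jump when one column of the design changes, so the usual stability arguments do not apply. In this paper, we give arguments that need no stability. Our contributions are as follows.

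- For Gaussian designs, we strengthen the bound of Pan and Zhang (2013) to a coordinatewise bound with no factor $\sqrt s$ (Theorem 1). The constant does not depend on the degree of non-convexity. The assumptions of a zero gap and of exact sparsity are removed.
- For bounded penalties, the bound holds when $m\ge\beta s\log n$, for any fixed $\beta>0$ (Corollary 1). To our knowledge, this is the first such bound for a regularized least squares estimator below the $\ell_1$ phase transition.
- For sub-Gaussian designs and $m\gg s\log n$, we show that global solutions behave coordinatewise as they would for an orthogonal design (Theorem 2).
- We show why sparse eigenvalues are not enough, and that the order of the sampling size is optimal (Propositions 1 and 2). We also treat inexact solutions (Theorem 3).

## 2 LSY PENALTY

We consider regularizers of the form $r(\theta)=\sum_{j=1}^nR(|\theta_j|)$.

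**Definition 1** *A basis function is a concave, non-decreasing function $R:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. If $R$ also has a $\nu_R$-Lipschitz derivative, then $r$ is an LSY penalty (Pan and Zhang, 2013).*

All our theorems hold for every basis function. They are therefore uniform in $\nu_R$, and they also cover the $\ell_p$ penalties with $0\le p<1$. We measure the strength of a penalty as in Zhang and Zhang (2012).

**Definition 2** *The threshold level of $R$ is $\lambda_*=\inf_{u>0}\{u/2+R(u)/u\}$.*

Concavity gives $0<\lambda_*\le R'(0)$ and makes $r$ subadditive. The definition and monotonicity give

$$R(u)\ge\lambda_*u-\frac{u^2}2,\qquad R(u)\ge\frac{\lambda_*}2\min\{u,\lambda_*\}.\tag{1}$$

Each penalty in Table 1 has the form $R(u)=\lambda^2R_0(u/\lambda)$, so $\lambda_*$ is a fixed multiple of $\lambda$.

Table 1: Threshold levels of non-convex LSY penalties.

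| Penalty | $R_0(u)$ | $\lambda_*/\lambda$ | $\sup R_0$ |
|---|---|---|---|
| SCAD | $\int_0^u\min\{1,(1-(x-1)/\gamma)_+\}dx$ | $1$ | $1+\gamma/2$ |
| MCP | $\int_0^u(1-x/\gamma)_+dx$ | $\min\{1,\sqrt\gamma\}$ | $\gamma/2$ |
| GP | $u/(\gamma+u)$ | $1/\gamma$ if $\gamma\ge\sqrt2$ | $1$ |
| LSP | $\log(1+u/\gamma)$ | $1/\gamma$ if $\gamma\ge1$ | $\infty$ |

## 3 INFERENCE

We observe $y=X\theta^*+e$, where $X\in\mathbb R^{m\times n}$ has columns $X_1,\dots,X_n$ and $n\ge2$. A *global solution* $\hat\theta$ is any minimizer of

$$\mathcal F(\theta)=\frac1{2m}\|y-X\theta\|_2^2+r(\theta).\tag{2}$$

The *sparse eigenvalues* (SE) $\kappa_-(t)$ and $\kappa_+(t)$ are the minimum and maximum of $\|X\theta\|_2^2/m$ over $t$-sparse unit vectors.

Theorem 1 of Pan and Zhang (2013) concerns an $s$-sparse $\theta^*$ and noise with $\|X^Te/m\|_\infty\le\epsilon$. It states that

$$\|\hat\theta-\theta^*\|_2\le C_0(R'(0)+\epsilon),\tag{3}$$

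with a constant $C_0\ge\sqrt t/\kappa_-(2t)$ for some $t>s$. It assumes an upper bound on $\kappa_+(2t)/\kappa_-(2t)$. This condition improves on the one for the $\ell_1$-norm only under a *zero gap*, that is, a lower bound on the non-zero components of both $\theta^*$ and $\hat\theta$. A further hypothesis forces $R'(0)\ge(2s+1)\epsilon$.

We allow $\theta^*$ to be arbitrary. With $\sigma=\|e\|_2/\sqrt m$, define the effective noise level and the effective sparsity by

$$\Gamma^2=\sigma^2+\sum_{j=1}^n\min\{|\theta_j^*|^2,R(|\theta_j^*|)\},\qquad k=1+\lfloor\Gamma^2/\lambda_*^2\rfloor.\tag{4}$$

**Theorem 1** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, where the eigenvalues of $\Sigma$ lie in $[\phi,1/\phi]$. Let $\Omega_j$ be the $j$-th column of $\Omega=\Sigma^{-1}$. There is a constant $C$, depending only on $\phi$, with the following property. Fix any basis function, any $\theta^*\in\mathbb R^n$, any $e\in\mathbb R^m$ and any $K\ge1$, and put $C_1=\exp(CK)$. If*

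$$k\log(3n/k)\le Km,\qquad C_1k+C\log n\le m\le n,\tag{5}$$

*then with probability at least $1-1/n$, every global solution satisfies*

$$|\hat\theta_j-\theta_j^*|\le C_1\Big(\|\Omega_j\|_1\lambda_*+\Gamma\sqrt{\frac{\log n}m}\Big),\qquad j=1,\dots,n.\tag{6}$$

By conditioning, the theorem applies to any noise that is independent of $X$. For $\Sigma=I$, the quantity $\sigma\sqrt{\log n/m}$ has the order of $\|X^Te/m\|_\infty$. Hence, when $\Gamma$ is comparable to $\sigma$, Eqn. (6) is Eqn. (3) with the $\ell_\infty$-norm on the left and no factor $\sqrt s$ on the right. The factor $\|\Omega_j\|_1$ also appears in the Lasso bound of Bellec and Zhang (2022).

**Corollary 1** *Let $\Sigma=I$ and $R(u)=\lambda^2R_0(u/\lambda)$ with $R_0$ bounded. For any $\beta,A>0$, there are constants $C_2,c_2>0$, depending only on $R_0$, $\beta$ and $A$, such that the following holds. Let $\mathcal S$ index the $s$ components of $\theta^*$ that are largest in magnitude. Suppose that*

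$$\max\{\beta s,C_2\}\log n\le m\le n,\qquad\lambda\ge A\sqrt{(\sigma^2+\|\theta^*_{\bar{\mathcal S}}\|_2^2)\frac{\log n}m}.$$

*Then with probability at least $1-1/n$, every global solution satisfies*

$$\|\hat\theta-\theta^*\|_\infty\le C_2\lambda.$$

*On the same event, if $\theta^*$ is $s$-sparse and $\|X^Te/m\|_\infty\le c_2\lambda$, then $\|\hat\theta-\theta^*\|_p\le C_2(4s)^{1/p}\lambda$ for all $p\ge1$.*

The case $p=2$ recovers a bound of the form (3), with no zero gap and with $\lambda$ only a constant multiple of the noise level. For LSP, Theorem 1 gives the same $\ell_\infty$ bound after multiplying $s$ by $\log(1+\|\theta^*\|_\infty/(\lambda\gamma))$ in the sampling condition.

The constant $\beta$ may be arbitrarily small, and the corresponding statement for the Lasso is false. For $s\ll n$, basis pursuit fails below about $2s\log(n/s)$ samples (Donoho and Tanner, 2009). When it fails, the noiseless Lasso error at any fixed $\lambda$ becomes unbounded as $\theta^*$ is scaled up.

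Theorem 1 rests on a property of least squares with an arbitrary regularizer (Lemma 2). On any fixed low-dimensional subspace, the gradient of the loss at a global solution is nearly parallel to the whitened error. For convex regularizers, such a relation underlies de-biasing (Bellec and Zhang, 2023). We prove it without convexity, by comparing the solution with finitely many problems in which its projection on the subspace is frozen. The gradient is small in every coordinate, and this passes to the error once the proportionality factor is bounded away from zero.

With more samples and Gaussian noise, we can identify the constant and allow non-Gaussian designs.

**Theorem 2** *Suppose that the columns of $X$ are independent, $\|X_j\|_2^2=m$, and $\mathbb E\exp\langle w,X_j\rangle\le\exp(L^2\|w\|_2^2/2)$ for all $w$ and $j$. Let $e\sim N(0,\sigma^2I)$ be independent of $X$, with $\sigma>0$. For $0<\alpha<1$, put*

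$$\epsilon=\frac{\sigma(1+\sqrt{2\log(2n/\alpha)})}{\sqrt m},\qquad q=\frac\epsilon{\lambda_*},\qquad\delta=\frac{2L}\sigma\sqrt{\frac{r(\theta^*)}{1-q}},$$

*and assume $q<1$ and $\delta\le1/36$. Then with probability at least $1-3\alpha$, every global solution satisfies*

$$\Big\|\hat\theta+\frac{X^T(y-X\hat\theta)}m-\theta^*-\frac{X^Te}m\Big\|_\infty\le72\delta\lambda_*\tag{7}$$

*and*

$$\|\hat\theta-\theta^*\|_\infty\le(1+72\delta)\lambda_*+\epsilon.\tag{8}$$

*If moreover $72\delta<1-q$, then $\operatorname{supp}(\hat\theta)\subseteq\operatorname{supp}(\theta^*)$ on the same event.*

Random sign matrices and column-normalized Gaussian matrices satisfy the assumption with $L=1$. Consider an $s$-sparse $\theta^*$, a bounded penalty from Table 1, fixed $L$ and $q$, and $\alpha\ge1/n$ tending to zero. Then $\delta=O(\sqrt{s\log n/m})$. If $s\log n=o(m)$, Eqn. (8) gives

$$\|\hat\theta-\theta^*\|_\infty\le(1+o(1))(R'(0)+\epsilon),$$

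and there are no false positives, even when many true components are too weak to detect. If $s\log^2n=o(m)$, Eqn. (7) also shows that each coordinate of $\hat\theta+X^T(y-X\hat\theta)/m$ is asymptotically $N(\theta_j^*,\sigma^2/m)$. Javanmard and Montanari (2018) proved this for the Lasso at the same sparsity.

Unlike Eqn. (3), our theorems need a random design. The next result shows that no fixed bound larger than one on the SE ratio can replace this assumption.

**Proposition 1** *For every basis function, every $s\ge1$ and every $0<\eta<1$, there are an $s$-sparse $\theta^*$ and a design with all SEs in $[1-\eta,1+\eta]$ such that, with $e=0$, every global solution has*

$$\|\hat\theta-\theta^*\|_\infty\ge(\eta\sqrt s/2-1)\lambda_*.$$

To assess the sampling size, we record a standard Fano bound (cf. Wang *et al.*, 2010; Verzelen, 2012).

**Proposition 2** *Let $X$ have independent $N(0,1)$ entries, and let $e\sim N(0,\sigma^2I)$ be independent of $X$. Suppose $s\log(n/s)\ge3$ and put $M=s\log(n/s)/m$. For every estimator, there is an $s$-sparse $\theta^*$ at which its $\ell_\infty$ error is at least $\frac\sigma2\sqrt{(\exp(M)-1)/s}$ with probability at least $1/4$.*

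For $s\le\sqrt n$, this lower bound is at least

$$\sigma\sqrt{\frac{\log n}m}\,\sqrt{\frac{\exp(M)-1}{8M}}.$$

So no estimator attains the rate $\sigma\sqrt{\log n/m}$ when $m=o(s\log n)$. For a bounded penalty with $\lambda=\sigma\sqrt{\log n/m}$, both $K$ and $\Gamma^2/\sigma^2$ can be taken to be $O(1+M)$. The exponential dependence of $C_1$ on $K$ is therefore also necessary.

## 4 OPTIMIZATION

Numerical methods seldom return an exact global solution, so we extend Theorem 1 to inexact ones.

**Definition 3** *We call $\tilde\theta$ a coordinatewise solution if $\mathcal F$ cannot be decreased by changing one coordinate of $\tilde\theta$. Its optimality gap is $\varphi=\mathcal F(\tilde\theta)-\inf\mathcal F$.*

For an LSY penalty with $\nu_R\le\min_j\|X_j\|_2^2/m$, the objective is convex in each coordinate separately. In that case every stationary solution, such as those sought by proximal methods, is a coordinatewise solution.

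**Theorem 3** *Under the conditions of Theorem 1, with probability at least $1-1/n$, every coordinatewise solution with gap $\varphi\le k\lambda_*^2$ satisfies*

$$|\tilde\theta_j-\theta_j^*|\le C_1\Big(\|\Omega_j\|_1\lambda_*+\Gamma\sqrt{\frac{\log n}m}+\sqrt\varphi\Big),\qquad j=1,\dots,n.$$

A gap of order $\lambda_*^2$ thus preserves the rate. Neither $\tilde\theta$ nor the path leading to it is assumed to be sparse. We do not claim that such a gap can be reached in polynomial time below the $\ell_1$ phase transition.

## 5 CONCLUSION

We have shown that, for random designs, LSY regularized regression is accurate in every coordinate. For bounded penalties and Gaussian designs, this holds at any constant multiple of $s\log n$ samples, without convexity or a zero gap. The numerical constants have not been optimized. It remains open whether Theorem 1 extends to non-Gaussian designs at the same sampling sizes.

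## 6 APPENDIX

We write $\|\cdot\|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto a subspace $E$. On $\mathbb R^m$, we put $\langle z,z'\rangle_m=\langle z,z'\rangle/m$ and $\|z\|_m=\|z\|/\sqrt m$. The vector $\theta_I$ equals $\theta$ on $I$ and is zero elsewhere. Events asserting the existence of a vector with Borel properties are projections of Borel sets, and so are measurable after completion.

Let $W$ have $m$ rows and independent $N(0,1/m)$ entries, and let $E$ be a fixed subspace of dimension $d$. We use two known bounds, in which $w$ ranges over the unit vectors of $E$:

$$\mathbb P\big(\max_w\|Ww\|>2+t\big)\le\exp(-mt^2/2)\qquad(d\le m,\ t>0),\tag{9}$$

$$\mathbb P\big(\min_w\|Ww\|\le t\big)\le(6t)^{m/2}\qquad(2\le d\le m/2,\ 0<t\le1/6).\tag{10}$$

They follow from Davidson and Szarek (2001, Theorem II.13) and Halko *et al.* (2011, Proposition A.3), respectively.

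### 6.1 Proof of Theorems 1 and 3

We need three lemmas. The first collects standard optimality conditions (cf. Zhang and Zhang, 2012).

**Lemma 1** *Let $\theta$ be a coordinatewise solution, $g=X^T(y-X\theta)/m$ and $\xi\ge\max\{1,\|X_j\|_m^2\}$. Then*

1. $|g_j|\le\xi\lambda_*$;
2. $\theta_jg_j\ge0$;
3. $|g_j|\ge\lambda_*-\xi|\theta_j|$ *whenever* $\theta_j\ne0$.

**Proof.** Adding $t$ to $\theta_j$ does not decrease $\mathcal F$, so

$$tg_j\le\xi t^2/2+R(|\theta_j+t|)-R(|\theta_j|).$$

Subadditivity gives $|g_j|\le\xi|t|/2+R(|t|)/|t|$ for all $t\neq0$, which proves the first claim. For the second, take $t=-c\theta_j$ and let $c\downarrow0$. For the third, take $t=-\theta_j$ and use (1). □

In the next two lemmas, $W$ is an $m\times N$ matrix with $N>m$ and independent $N(0,1/m)$ entries. The function $f:\mathbb R^N\to[0,\infty]$ is non-random, Borel and finite somewhere. We put

$$J(v)=\tfrac12\|Wv\|^2+f(v),\qquad\operatorname{gap}(v)=J(v)-\inf J.$$

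We denote by $|t\wedge p|=(\|t\|^2\|p\|^2-\langle t,p\rangle^2)^{1/2}$ the area spanned by two vectors. The proof of Lemma 2 conditions a Gaussian matrix on some of its linear images, a device familiar from Bayati and Montanari (2011).

**Lemma 2** *Fix a subspace $E$ of dimension $d\le m$, numbers $T,U,x>0$ and $0<\eta\le1/4$. Put $\tau=\sqrt{2(x+4d\log(3/\eta))/m}$. With probability at least $1-\exp(-x)-\exp(-m/2)$, the following holds for all $v$. If $t=P_Ev$ and $p=P_EW^TWv$, and*

$$\|t\|\le T,\quad\|p\|\le T,\quad\|Wv\|\le U,\quad\operatorname{gap}(v)\le\eta^2T^2,$$

*then*

$$|t\wedge p|\le45\eta T^2+2T(U+T)\tau.\tag{11}$$

**Proof.** Put $h=\eta T$. In the ball of radius $2T$ in $E$, take a maximal set $\mathcal N$ with pairwise distances at least $\eta h$. Each point of the ball is at distance less than $\eta h$ from $\mathcal N$. Comparing volumes gives $|\mathcal N|\le(1+4/\eta^2)^d\le(3/\eta)^{2d}$.

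*The frozen problems.* For $b,c\in\mathcal N$ with $b\ne0$, define

$$\delta_b(w)=P_Ew-b,\qquad u_b(w)=Ww-W\delta_b(w)=Wb+WP_{E^\perp}w.$$

Let $J_b(w)=\frac12\|u_b(w)\|^2+f(w)$, and let $\mathcal K_{b,c}$ be the open set of all $w$ with

$$\|P_Ew-c\|<\eta h,\qquad\|u_b(w)\|<U+T,\qquad|\langle Wb,u_b(w)\rangle|<4T\|b\|.$$

Both $J_b$ and $\mathcal K_{b,c}$ depend on $W$ only through $(Wb,WP_{E^\perp})$.

Fix a sequence of points $w$ such that the pairs $(w,f(w))$ are dense in the graph of $f$ over $\{f<\infty\}$. Whenever $\mathcal K_{b,c}$ meets $\{f<\infty\}$, let $w_{b,c}$ be the first point of this sequence in $\mathcal K_{b,c}$ with

$$J_b(w_{b,c})\le\inf_{\mathcal K_{b,c}}J_b+h^2.$$

It is a measurable function of $(Wb,WP_{E^\perp})$. Let $\zeta_{b,c}$ be the component of $\delta_b(w_{b,c})$ orthogonal to $b$. The restriction of $W$ to $E\cap b^\perp$ is independent of $(Wb,WP_{E^\perp})$. Given this pair, we therefore have $W\zeta_{b,c}\sim N(0,\|\zeta_{b,c}\|^2I/m)$. By a union bound, with probability at least $1-\exp(-x)$,

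$$\langle u_b(w_{b,c}),W\zeta_{b,c}\rangle\le(U+T)\|\zeta_{b,c}\|\tau\quad\text{for all such }b,c.\tag{12}$$

By (9), $W$ has norm at most $3$ on $E$, except with probability $\exp(-m/2)$. We work on the intersection of these two events.

*The comparison.* Let $v$ be as in the statement, and let $p^\perp$ be the component of $p$ orthogonal to $t$. If $\|t\|\le h$ or $p^\perp=0$, then (11) is immediate. Otherwise put $z=p^\perp/\|p^\perp\|$, and choose $b,c\in\mathcal N$ with

$$\|c-t\|<\eta h,\qquad\|b-(t-hz)\|<\eta h.$$

Since $z\perp t$, we have $\|b\|\ge\frac34\|t\|$ and $|\langle z,b\rangle|\le\frac54h$. Also $\|\delta_b(v)-hz\|<\eta h$, so $\|W\delta_b(v)\|\le\frac{15}4h<T$. It follows that

$$\|u_b(v)\|<U+T,\qquad|\langle Wb,u_b(v)\rangle|\le|\langle b,p\rangle|+3\|b\|\,\|W\delta_b(v)\|<4T\|b\|.$$

Thus $v\in\mathcal K_{b,c}$. Put $w=w_{b,c}$. The inequalities $J(v)\le J(w)+h^2$ and $J_b(w)\le J_b(v)+h^2$ give

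$$J(v)-J_b(v)\le J(w)-J_b(w)+2h^2.\tag{13}$$

The function $f$ cancels on each side. The left side equals

$$\langle p,\delta_b(v)\rangle-\tfrac12\|W\delta_b(v)\|^2\ge h\|p^\perp\|-\eta hT-8h^2=h\|p^\perp\|-9h^2.$$

For the right side, note that $\|\delta_b(w)-hz\|<3\eta h$, so $\|\delta_b(w)\|\le\frac74h$. The component of $\delta_b(w)$ along $b$ has length at most

$$\frac{h|\langle z,b\rangle|}{\|b\|}+3\eta h\le\frac{5h^2}{3\|t\|}+\frac{3h^2}T\le\frac{5h^2}{\|t\|}.$$

We use the last constraint in $\mathcal K_{b,c}$ for this component, and (12) for the orthogonal one. This yields

$$J(w)-J_b(w)=\langle u_b(w),W\delta_b(w)\rangle+\tfrac12\|W\delta_b(w)\|^2\le\frac{20Th^2}{\|t\|}+2h(U+T)\tau+14h^2.$$

Hence (13) implies

$$\|p^\perp\|\le25h+\frac{20Th}{\|t\|}+2(U+T)\tau.$$

Multiplying by $\|t\|\le T$ proves (11). □

**Lemma 3** *Fix $0<\kappa\le1$, $B>0$, $x\ge16$, a unit vector $a$, and a subspace $H$ with $\dim H\le10^{-9}\kappa^3m$. With probability at least $1-2m(\exp(-x)+\exp(-m/2))$, every $v$ with*

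$$\|v\|\le B,\qquad\|Wv\|\le B,\qquad\|P_HW^TWv\|\ge\kappa B\tag{14}$$

*satisfies*

$$|\langle a,v\rangle|\le10^5\kappa^{-3/2}\Big(|\langle a,W^TWv\rangle|+B\sqrt{x/m}+\sqrt{\operatorname{gap}(v)}\Big).\tag{15}$$

**Proof.** We may assume $H\ne\{0\}$. Then $D=\lfloor10^{-9}\kappa^3m\rfloor$ is at least $10^{-9}\kappa^3m/2$. Choose a subspace $H'\perp a$ of dimension $D$ with $H\subseteq H'+\mathbb Ra$. We discard the event, of probability at most $\exp(-m/2)$, that $W$ has norm greater than $3$ on $H'$.

Suppose that $v$ satisfies (14) and violates (15). Put

$$G=W^TWv,\qquad d=\lceil D\langle a,v\rangle^2/B^2\rceil,\qquad\ell=B\sqrt{d/D}.$$

The violation and the bound $|\langle a,v\rangle|\le B$ imply $x\le d\le D$ and

$$\ell/2\le|\langle a,v\rangle|\le\ell\le B,\qquad\max\big\{|\langle a,G\rangle|,\sqrt{\operatorname{gap}(v)}\big\}\le10^{-5}\kappa\ell.\tag{16}$$

In particular, $\kappa B/2\le\|P_{H'}G\|\le3B$.

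Let $E_0$ be a uniformly random $d$-dimensional subspace of $H'$. For a unit vector $z\in H'$, the variable $\|P_{E_0}z\|^2$ has mean $d/D$ and variance $2d(D-d)/(D^2(D+2))\le2d/D^2$. By Chebyshev's inequality, it lies in $[d/(4D),7d/(4D)]$ except with probability at most $32/(9d)<1/4$. Hence, for at least half of all choices of $E_0$,

$$\|P_{E_0}v\|\le2\ell,\qquad\kappa\ell/4\le\|P_{E_0}G\|\le4\ell.$$

For such a choice, put $E=E_0+\mathbb Ra$, $t=P_Ev$ and $p=P_EG$. Lagrange's identity and (16) give

$$|t\wedge p|\ge\big\|\langle a,v\rangle P_{E_0}G-\langle a,G\rangle P_{E_0}v\big\|\ge\kappa\ell^2/10.\tag{17}$$

On the other hand, $v$ satisfies the hypotheses of Lemma 2 for $E$, with $T=5\ell$, $U=B$ and $\eta=10^{-5}\kappa$. Since $x\le d$ and $\kappa\log(3/\eta)\le13$, the right side of (11) is at most

$$1125\eta\ell^2+60\ell B\sqrt{\frac{18d\log(3/\eta)}m}\le\big(0.012+60\sqrt{234\cdot10^{-9}}\big)\kappa\ell^2<\frac{\kappa\ell^2}{20}.$$

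By (17), the conclusion of Lemma 2 therefore fails for at least half of all $E_0$.

For each fixed $d$, the parameters $T,U,\eta$ are non-random. By Fubini's theorem and Lemma 2, the probability of a violation with this value of $d$, outside the discarded event, is at most $2(\exp(-x)+\exp(-m/2))$. Summing over $d\le D\le m-1$ and adding the discarded event proves the lemma. □

We now prove Theorem 3, which contains Theorem 1 as the case $\varphi=0$. Below, $C$ denotes constants that depend only on $\phi$ and may change from line to line. The constant in the statement is chosen last. By (5), this lets us assume that $m$, $n$ and $m/\log n$ are large.

**Step 1: Representation.** Rotating $X$ and $e$ together does not change $\mathcal F$, and the law of $X$ is invariant under rotations of $\mathbb R^m$. We may therefore draw $e$ uniformly from the sphere of radius $\sigma\sqrt m$, independently of $X$. Take $W=[w_0,W_1]$ of size $m\times(n+1)$ with independent $N(0,1/m)$ entries, and set

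$$X=\sqrt m\,W_1\Sigma^{1/2},\qquad e=\sigma\sqrt m\,w_0/\|w_0\|.$$

Define

$$v(\theta)=\big(\sigma/\|w_0\|,\ \Sigma^{1/2}(\theta^*-\theta)\big),\qquad\text{so that}\quad Wv(\theta)=(y-X\theta)/\sqrt m.$$

If $\operatorname{supp}(\theta)\subseteq I$, then $v(\theta)$ lies in the non-random subspace

$$V_I=\{(c_0,\Sigma^{1/2}(c_1\theta^*-\theta')):c_0,c_1\in\mathbb R,\ \operatorname{supp}(\theta')\subseteq I\},$$

whose dimension is at most $|I|+2$.

Let $\theta^\circ$ keep the components of $\theta^*$ with $R(|\theta_j^*|)\le|\theta_j^*|^2$ and set the others to zero. Put $\xi=9/\phi$ and $k'=(\lceil4\xi(\xi+1)\rceil+1)k$. Outside an event of probability $(n+3)\exp(-m/2)$, we have

$$\max_j\|X_j\|_m^2\le\xi,\qquad\|X(\theta^*-\theta^\circ)\|_m^2\le\xi\|\theta^*-\theta^\circ\|^2,\qquad\kappa_+(k)\le CK,\tag{18}$$

$$\|Ww\|\ge\exp(-CK)\|w\|\quad\text{for all }w\in V_I\text{ with }|I|\le k'.\tag{19}$$

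The first two bounds follow from (9) with $t=1$. The third follows from (9) with $t=\sqrt{2K+1}$, since $\binom nk\le\exp(Km)$. Eqn. (19) follows from (10), since $\binom n{k'}\le\exp(CKm)$ and $k'+2\le m/2$.

**Step 2: A rough error bound.** Let $\theta$ be a coordinatewise solution with gap $\varphi\le k\lambda_*^2$. Put $v=v(\theta)$, $u=Wv$ and $g=X^T(y-X\theta)/m$. By (18), $\mathcal F(\theta^\circ)\le\xi\Gamma^2$, so

$$\tfrac12\|u\|^2+r(\theta)\le(\xi+1)k\lambda_*^2.\tag{20}$$

With $a_0=\lambda_*/(2\xi)$, define

$$I=\{j:|\theta_j|>a_0\},\qquad I'=\{j:0<|\theta_j|\le a_0\},\qquad S=\{j:|\theta_j^*|>a_0/2\}.$$

By (1), (4) and (20),

$$|I|\le k'-k,\qquad|S|\le32\xi^2k,\qquad\|\theta_{I'}\|_1\le Ck\lambda_*,\qquad\|\theta_{I'}\|^2\le C\lambda_*^2\min\{k,|I'|\}.\tag{21}$$

Splitting $\theta_{I'}$ into blocks of size $k$ in decreasing order of magnitude gives

$$\|X\theta_{I'}\|_m\le\sqrt{\kappa_+(k)}\big(\|\theta_{I'}\|+\|\theta_{I'}\|_1/\sqrt k\big)\le C\lambda_*\sqrt{Kk}.$$

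We have $\|Wv(\theta_I)\|\le\|u\|+\|X\theta_{I'}\|_m$ and $\|v\|\le\|v(\theta_I)\|+C\|\theta_{I'}\|$. Applying (19) to $v(\theta_I)$, we obtain

$$\omega:=\max\{\|u\|,\|v\|\}\le\exp(CK)\lambda_*\sqrt k.\tag{22}$$

If $\omega\le\lambda_*$, the theorem follows at once, because $\|\theta-\theta^*\|\le\omega/\sqrt\phi$ and $\|\Omega_j\|_1\ge\phi$. From now on we assume $\omega>\lambda_*$.

**Step 3: The gradient is large on a fixed subspace.** By Lemma 1, $|g_j|\ge\lambda_*/2$ on $I'$. Summing $g_j^2$ over $\min\{k,|I'|\}$ of these indices gives

$$\lambda_*^2\min\{k,|I'|\}\le4\kappa_+(k)\|u\|^2\le CK\|u\|^2.\tag{23}$$

It follows that $\omega\le\exp(CK)\|u\|$. Indeed, if $|I'|\ge k$, this comes from (22) and (23). Otherwise $\theta$ is $k'$-sparse, and it comes from (19).

For $j\in I\setminus S$, we have $|\theta_j|\le2|\theta_j-\theta_j^*|$. Together with (21) and (23), this yields

$$\|\theta_{\bar S}\|\le\|\theta_{I'}\|+2\|\theta-\theta^*\|\le\exp(CK)\|u\|.$$

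Hence $\|v(\theta_S)\|\le\exp(CK)\|u\|$. By Lemma 1 again,

$$\langle v(\theta_S),W^Tu\rangle=\|u\|^2+\sum_{j\notin S}\theta_jg_j\ge\|u\|^2.$$

The vector $v(\theta_S)$ belongs to the non-random subspace $H=V_S$. Thus, for a non-random $\kappa=\exp(-CK)$,

$$\|P_HW^TWv\|\ge2\kappa\omega.\tag{24}$$

By (5) and (21), we also have $\dim H\le10^{-9}\kappa^3m$.

**Step 4: Application of Lemma 3.** Define $f$ on $\mathbb R^{n+1}$ by

$$f\big(c_0,\Sigma^{1/2}(\theta^*-\theta')\big)=\begin{cases}r(\theta'),&(1-1/n)\sigma\le c_0\le\sigma,\\ \infty,&\text{otherwise.}\end{cases}$$

Consider the event $\mathcal A=\{1\le\|w_0\|\le1+1/n\}$. On $\mathcal A$, we have $J(v)=\mathcal F(\theta)$. Moreover, any $w$ with $f(w)<\infty$ and associated parameter $\theta'$ satisfies $\|Ww-Wv(\theta')\|\le2\sigma/n$. Therefore $\sqrt{2J(w)}\ge\sqrt{2\inf\mathcal F}-2\sigma/n$, and

$$\operatorname{gap}(v)\le\varphi+\frac{2\sigma}n\sqrt{2\inf\mathcal F}\le\varphi+\frac{Ck\lambda_*^2}n\le\varphi+\lambda_*^2.$$

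For the unit vector $a=(0,\Sigma^{1/2}\Omega_j)/\sqrt{\Omega_{jj}}$, we have

$$\langle a,v\rangle=\frac{\theta_j^*-\theta_j}{\sqrt{\Omega_{jj}}},\qquad|\langle a,W^TWv\rangle|=\frac{|\langle\Omega_j,g\rangle|}{\sqrt{\Omega_{jj}}}\le\frac{\xi\lambda_*\|\Omega_j\|_1}{\sqrt{\Omega_{jj}}}.$$

Choose an integer $i$ such that $B=2^i\lambda_*$ satisfies $\omega\le B<2\omega$. By (22) and (5), $B$ belongs to a non-random list of at most $n$ values. By (24), condition (14) holds.

Apply Lemma 3 with $x=7\log n$, for all $j$ and all $B$ in the list. Outside an event of probability at most $5n^{-4}$, which includes the failure of (18) or (19), we obtain on $\mathcal A$

$$|\theta_j-\theta_j^*|\le\exp(CK)\Big(\|\Omega_j\|_1\lambda_*+\lambda_*\sqrt{\frac{k\log n}m}+\sqrt\varphi\Big).$$

Since $\lambda_*\sqrt k\le\Gamma+\lambda_*$, this is the required bound.

It remains to remove $\mathcal A$. The event that the bound fails depends only on $(W_1,w_0/\|w_0\|)$, so it is independent of $\mathcal A$. By Stirling's formula, the density of $\|w_0\|$ on $[1,1+1/m]$ is at least an absolute constant $c>0$. Since $m\le n$, this gives $\mathbb P(\mathcal A)\ge c/n$. The failure probability is therefore at most $5n^{-4}/\mathbb P(\mathcal A)\le1/n$. □

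### 6.2 Proof of Corollary 1

Here the constants depend only on $R_0$, $\beta$ and $A$. We have

$$\Gamma^2\le\sigma^2+\|\theta^*_{\bar{\mathcal S}}\|^2+s\lambda^2\sup R_0\le C\lambda^2m/\log n.$$

Thus $k\le Cm/\log n$, and the first condition in (5) holds with a constant $K$. The second holds when $C_2$ is large, because then both $m/\log n$ and $n$ are large. Theorem 1 gives $\|\Delta\|_\infty\le b:=C_2\lambda$ for $\Delta=\hat\theta-\theta^*$.

Put $c_2=R_0(C_2)/(2C_2)$. By concavity, $R(u)\ge2c_2\lambda u$ on $[0,b]$, with equality at $b$. Under the additional assumptions,

$$0\ge\mathcal F(\hat\theta)-\mathcal F(\theta^*)\ge-c_2\lambda\|\Delta\|_1+r(\Delta)-2r(\Delta_{\mathcal S})\ge c_2\lambda(\|\Delta\|_1-4sb).$$

Hence $\|\Delta\|_p^p\le\|\Delta\|_1b^{p-1}\le4sb^p$. □

### 6.3 Proof of Theorem 2

For an index set $T$, let $P_T$ be the projection onto the span of $\{X_j:j\in T\}$. The next lemma is a form of the null consistency of Zhang and Zhang (2012). We prove it by Maurey's random rounding (Pisier, 1981).

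**Lemma 4** *Suppose that $\|X_j\|_m=1$ for all $j$, and that $\|P_Tz\|_m\le q'\lambda_*\sqrt{|T|}$ for all $T\subseteq I$. Then every $\Delta$ supported on $I$ satisfies*

$$\langle z,X\Delta\rangle_m\le q'\big(\tfrac12\|X\Delta\|_m^2+r(\Delta)\big).$$

**Proof.** By the Cauchy–Schwarz inequality, every $w$ supported on $I$ satisfies

$$\langle z,Xw\rangle_m\le\frac{q'}2\big(\|Xw\|_m^2+\lambda_*^2\|w\|_0\big).$$

Choose $w$ at random, with independent coordinates. If $|\Delta_j|\ge\lambda_*$, put $w_j=\Delta_j$. Otherwise put $w_j=\lambda_*\operatorname{sign}(\Delta_j)$ with probability $|\Delta_j|/\lambda_*$, and $w_j=0$ with the remaining probability. Then $\mathbb Ew=\Delta$. With $u_j=\min\{|\Delta_j|,\lambda_*\}$,

$$\mathbb E\big(\|Xw\|_m^2+\lambda_*^2\|w\|_0\big)=\|X\Delta\|_m^2+\sum_j(2\lambda_*u_j-u_j^2).$$

By (1), the last sum is at most $2r(\Delta)$. □

Put $\ell=\log(2n/\alpha)$ and $\rho=2\sqrt{r(\theta^*)/(1-q)}$, so that $\delta=L\rho/\sigma$. Let $\Delta=\hat\theta-\theta^*$ and $\mu_j=\sum_{i\ne j}\Delta_iX_i$. The $j$-th coordinate of the vector in (7) is $-\langle X_j,\mu_j\rangle_m$.

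**Step 1: A rough bound on $\mu_j$.** Gaussian concentration gives

$$\mathbb P\big(\|P_Te\|_m>\epsilon\sqrt{|T|}\big)\le\exp(-\ell|T|).$$

The sum over non-empty $T$ is at most $\exp(\alpha/2)-1\le\alpha$.

Let $Z$ be an independent standard Gaussian vector. For $j\notin T$,

$$\mathbb E\exp\frac{\|P_TX_j\|^2}{4L^2}=\mathbb E\exp\frac{\langle P_TZ,X_j\rangle}{\sqrt2L}\le\mathbb E\exp\frac{\|P_TZ\|^2}4\le2^{|T|/2}.$$

Hence $\|P_TX_j\|^2>8L^2\ell|T|$ has probability at most $(\sqrt2\exp(-2\ell))^{|T|}$. The sum over $j$ and non-empty $T$ is at most $\alpha$.

So, with probability at least $1-2\alpha$, Lemma 4 applies to $z=e$ with $q'=q$ and all indices. On the same event, it applies to each $z=X_j$ with $q'=2L/\sigma$ and $I=\{i:i\ne j\}$, and $\|X^Te/m\|_\infty\le\epsilon$.

Now $\mathcal F(\hat\theta)\le\mathcal F(\theta^*)$ and Lemma 4 give

$$(1-q)\big(\tfrac12\|X\Delta\|_m^2+r(\hat\theta)\big)\le(1+q)r(\theta^*).$$

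Therefore $\|X\Delta\|_m\le\rho$ and $r(\Delta)\le\rho^2/2$. If $\rho=0$, then $\Delta=0$ and we are done.

Suppose that $\rho>0$ and $|\Delta_j|\ge2\rho$. Multiply $\Delta$ by a scalar of modulus at most one to obtain $\Delta'$ with $\Delta_j'=-2\rho$. The vector $\mu'=\sum_{i\ne j}\Delta_i'X_i=X\Delta'+2\rho X_j$ has $\|\mu'\|_m\le3\rho$ and $\langle X_j,\mu'\rangle_m\ge\rho$. But Lemma 4 gives

$$\langle X_j,\mu'\rangle_m\le\frac{2L}\sigma\cdot5\rho^2=10\delta\rho<\rho,$$

a contradiction. Hence $|\Delta_j|<2\rho$ and $\|\mu_j\|_m\le3\rho$ for every $j$.

**Step 2: Freezing one coordinate.** As in Javanmard and Montanari (2018), we leave out one column. We replace their stability estimate by monotonicity and a Gaussian change of measure.

Fix $j$ and condition on the other columns. For $\vartheta=(\vartheta_i)_{i\ne j}$, put $\mu(\vartheta)=\sum_{i\ne j}(\vartheta_i-\theta_i^*)X_i$. Define

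$$\Phi(z)=\sup_{\vartheta:\ \|\mu(\vartheta)\|_m\le3\rho}\Big\{\langle z,\mu(\vartheta)\rangle_m-\tfrac12\|\mu(\vartheta)\|_m^2-r(\vartheta)\Big\}.$$

This function is convex and $3\rho$-Lipschitz for $\|\cdot\|_m$. Let $\psi(z)$ be its subgradient of minimal norm with respect to $\langle\cdot,\cdot\rangle_m$. Then $\psi$ is measurable, $\|\psi(z)\|_m\le3\rho$, and the map $\psi$ does not depend on $(X_j,e)$.

By Step 1 and global optimality, $(\hat\theta_i)_{i\ne j}$ attains the supremum at $z=e-\Delta_jX_j$. So $\mu_j$ is a subgradient of $\Phi$ at that point. Subgradients of a convex function are monotone. Hence, for every $b>|\Delta_j|$,

$$\langle X_j,\psi(e-bX_j)\rangle_m\le\langle X_j,\mu_j\rangle_m\le\langle X_j,\psi(e+bX_j)\rangle_m.\tag{25}$$

Now let $b>0$ be non-random. Since $X_j$ is independent of $\psi(e)$,

$$\mathbb P\big(|\langle X_j,\psi(e)\rangle_m|>9\delta b\big)\le2\exp\Big(-\frac{9mb^2}{2\sigma^2}\Big).$$

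The density of the law of $(X_j,e\pm bX_j)$ with respect to that of $(X_j,e)$ has second moment $\exp(mb^2/\sigma^2)$. By the Cauchy–Schwarz inequality,

$$\mathbb P\big(|\langle X_j,\psi(e\pm bX_j)\rangle_m|>9\delta b\big)\le\sqrt2\exp\Big(-\frac{7mb^2}{4\sigma^2}\Big).$$

Take a union bound over $j$, both signs, and $b=2^i\epsilon$ with $i\ge0$. Since $m\epsilon^2/\sigma^2\ge2\ell$, the total probability is at most $2\sqrt2\,n\sum_{i\ge0}\exp(-3\cdot4^i\ell)\le\alpha$. Using the smallest such $b$ that exceeds $|\Delta_j|$ in (25), we obtain

$$|\langle X_j,\mu_j\rangle_m|\le9\delta\max\{\epsilon,2|\Delta_j|\}\quad\text{for all }j.\tag{26}$$

**Step 3: Conclusion.** Let $g=X^T(y-X\hat\theta)/m$. Then

$$\Delta_j+g_j=\langle X_j,e\rangle_m-\langle X_j,\mu_j\rangle_m.\tag{27}$$

Lemma 1 with $\xi=1$ gives $|g_j|\le\lambda_*$. Since $\epsilon<\lambda_*$ and $\delta\le1/36$, Eqns. (26) and (27) imply

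$$|\Delta_j|\le2\lambda_*+\max\{\lambda_*/4,|\Delta_j|/2\}.$$

Thus $|\Delta_j|\le4\lambda_*$. Substituting this into (26) proves (7), and (27) then proves (8).

Finally, suppose that $\theta_j^*=0$ and $72\delta<1-q$. Then (27) gives $|\hat\theta_j+g_j|<\lambda_*$. By the last two parts of Lemma 1, this forces $\hat\theta_j=0$. □

### 6.4 Proof of Proposition 1

Take $m=n=s+1$. Let the Gram matrix $X^TX/m$ have unit diagonal, entries $\eta/\sqrt s$ at positions $(j,n)$ and $(n,j)$ for $j\le s$, and zeros elsewhere. Its eigenvalues belong to $\{1-\eta,1,1+\eta\}$.

Set $\theta_j^*=\lambda_*/2$ for $j\le s$ and $\theta_n^*=0$. With $g=X^TX(\theta^*-\hat\theta)/m$, we have

$$\hat\theta_j+g_j=\lambda_*/2-\eta\hat\theta_n/\sqrt s,\qquad j\le s.$$

If $\hat\theta_j\ne0$ for some $j\le s$, Lemma 1 gives $|\hat\theta_j+g_j|\ge\lambda_*$. Hence $|\hat\theta_n|\ge\lambda_*\sqrt s/(2\eta)$. Otherwise $g_n=\eta\sqrt s\,\lambda_*/2-\hat\theta_n$, and Lemma 1 gives $|g_n|\le\lambda_*$. In both cases, $|\hat\theta_n-\theta_n^*|\ge(\eta\sqrt s/2-1)\lambda_*$. □

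### 6.5 Proof of Proposition 2

Put $a=\sigma\sqrt{(\exp(M)-1)/s}$. Let $\theta^*$ equal $a$ on a uniformly random set of $s$ indices, and zero elsewhere. Each $y_i$ has variance $\sigma^2+sa^2$. The mutual information between $\theta^*$ and $(X,y)$ is therefore at most

$$\frac m2\log\Big(1+\frac{sa^2}{\sigma^2}\Big)=\frac s2\log\frac ns.$$

Since $\log\binom ns\ge s\log(n/s)\ge3$, Fano's inequality shows that any guess of the support is wrong with probability at least $1/2-(\log2)/3\ge1/4$. An estimate with $\ell_\infty$ error below $a/2$ determines the support by thresholding. Its error is thus at least $a/2$ with probability at least $1/4$ on average over $\theta^*$, and hence for some fixed $\theta^*$. □
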